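# The learning coefficient of quantum singular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical singular learning theory, the real log canonical threshold $\lambda$ determines both the Bayes generalization error $\lambda/n$ and the free energy $\lambda\log n$. For quantum singular models, the known general expansions require full-rank states and a fixed measurement, and their coefficients depend on that measurement. We prove that both classical laws have exact quantum counterparts, at realizable states of every rank. Let $-\lambda$ be the largest pole of the zeta function of the squared Bures distance, and let $m$ be its order. First, a model-independent collective measurement, followed by the posterior mean of a purification, has expected infidelity $\lambda/n+o(1/n)$. Second, the quantum relative entropy between $n$ copies of the true state and the Bayes mixture is $\lambda\log n-(m-1)\log\log n+C+o(1)$. At almost every parameter, no procedure improves the first law by more than a factor of two, and for holomorphic pure-state models none improves it at all.

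## I. Introduction

Statistical inference asks how accurately an unknown source can be learned from $n$ samples. For a regular model with $d$ parameters, the Bayes predictor has expected Kullback–Leibler (KL) error $d/(2n)$ to leading order, and the Bayes mixture has redundancy $(d/2)\log n+O(1)$ [1]. Mixtures and neural networks are *singular*: their parameters are not identifiable and their Fisher information degenerates. Watanabe showed that both laws survive if $d/2$ is replaced by a birational invariant $\lambda$, the real log canonical threshold (RLCT) [2, 3]. This is why $\lambda$ is called the learning coefficient.

Quantum state models, such as neural network states and tensor networks, have the same degeneracies. They also have singularities where the rank drops, and the observer must choose a measurement. Yano, Maeda and Yamamoto [4] began their systematic study. For full-rank states and a fixed single-copy measurement, they expanded the relative entropy loss of the Bayesian mean and derived an information criterion. Their coefficient of $1/n$ combines the RLCT with fluctuation terms and a measurement-dependent ratio. They asked for a description of the quantum learning coefficient by zeta functions, and set aside the choice of measurement. Kariya [5] computed RLCTs for particular optical measurements and found that the pole data change with the measurement. At rank-deficient states, a fixed measurement can even slow the decay of the infidelity to $n^{-1/2}$ [6].

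More is known under regularity. Quantum local asymptotic normality describes optimal collective measurements [7]. The random purification channel of Tang, Wright and Zhandry [8] reduces mixed-state tomography to pure-state tomography [9]. Zhou [10] used it to attain the Holevo bound, and also twice the quantum Cramér–Rao bound, for identifiable models with nondegenerate Fisher information, known constant rank and distinct nonzero eigenvalues. The relative entropy to a Bayes mixture was computed for invariant priors on the full state space by Krattenthaler and Slater [11] and by Hayashi [12]. These results do not cover general singular models.

This paper identifies a learning coefficient that depends only on the model, the prior and the true state. It is the RLCT of the squared Bures distance. We prove that it is exactly the coefficient of $1/n$ in the infidelity of a Bayes estimator. It is also the coefficient of $\log n$ in the quantum free energy, which involves no measurement. No condition is placed on ranks, spectra, identifiability or Fisher information.

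Our measurement is the purify-then-estimate scheme of [9], run on a Poisson number of copies. There are two new steps. The first is to average *purifications* under the posterior, rather than density matrices. Watanabe's scaling identity then applies even where the rank drops. The second is to write the quantum free energy through vacuum expectations of logarithms of Toeplitz operators. These converge because the tangent measure of the prior is homogeneous.

Section II sets up the problem. Section III states the results with sketches of the proofs. Section IV gives examples, and Section V lists open questions. Appendix A states the assumptions, Appendix B collects the tools, and Appendix C contains the complete proofs.

## II. Preliminaries

### A. Statistical inference in quantum state models

Let $\rho$ be an unknown state on $\mathbb C^D$. A model is a family of states $\sigma(\theta)$, $\theta\in\Theta\subset\mathbb R^d$, with a prior $\pi$. A procedure measures $\rho^{\otimes n}$ and outputs a state, which need not belong to the model. We use the fidelity and the quantum relative entropy,

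$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma).$$

The *quantum free energy* is

$$\mathcal F_n=D\Big(\rho^{\otimes n}\,\Big\|\,\int\sigma(\theta)^{\otimes n}\,\pi(d\theta)\Big).$$

It is the redundancy of the universal quantum code associated with the prior [12].

### B. Singular learning theory

For a realizable classical model, let $-\lambda$ be the largest pole of $\int \mathrm{KL}(q\|p_\theta)^z\,\pi(d\theta)$, and let $m$ be its order. Under Watanabe's analyticity conditions, the Bayes predictor has expected KL error $\lambda/n+o(1/n)$. The classical analog of $\mathcal F_n$ is $\lambda\log n-(m-1)\log\log n+O(1)$ [2, 3].

The function $D(\rho\|\sigma(\theta))$ cannot replace the KL divergence in general, since for a pure-state model it takes only the values $0$ and $\infty$. We use the squared Bures distance

$$K(\theta)=2-2\sqrt{F(\rho,\sigma(\theta))}.$$

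Under the conditions of Appendix A, there are $c>0$, a rational $\lambda\ge0$ and an integer $m\ge1$ such that

$$V(\epsilon):=\pi\{K\le\epsilon^2\}\sim c\,\epsilon^{2\lambda}|\log\epsilon|^{m-1}\qquad(\epsilon\to0).\tag{1}$$

From now on, (1) defines $(\lambda,m)$. When $\lambda>0$, the largest pole of

$$\zeta(z)=\int K(\theta)^z\,\pi(d\theta)$$

is $-\lambda$, and its order is $m$. The pair is unchanged if $K$ is replaced by a comparable function, such as $1-F$.

## III. Main results

### A. Measurement and estimator

Let $R\le D$ bound the ranks of $\rho$ and of all $\sigma(\theta)$. The choice $R=D$ is always allowed. Equip $\mathbb M=\mathbb C^{D\times R}$ with the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}X^\dagger Y$ and its norm. A purification of $\sigma$ is a matrix $X\in\mathbb M$ with $XX^\dagger=\sigma$.

Fix a purification $A$ of $\rho$ and purifications $X(\theta)$ of $\sigma(\theta)$. The *lifted prior* $\nu$ is the law of $X(\theta)U$, where $\theta\sim\pi$ and $U\in\mathrm U(R)$ is independent and Haar distributed.

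Write $P_N(u)$ for the projector onto $u^{\otimes N}$. For $t>0$, perform the following measurement.

1. Draw $N\sim\mathrm{Poisson}(t)$ and apply the random purification channel to $N$ copies.
2. Apply Hayashi's POVM $\binom{N+DR-1}{N}P_N(u)\,du$ [13], where $du$ is the uniform probability on the unit sphere of $\mathbb M$.
3. Draw $s\sim\mathrm{Gamma}(N+DR,1)$ and record $Y=\sqrt s\,u$.

By Lemma B.2, the outcome has exactly the law

$$Y=\sqrt t\,AU+Z,\tag{2}$$

where $U$ is Haar distributed and $Z$ is independent, with density proportional to $e^{-\|Z\|^2}$. Define

$$\hat X=\frac{\int X\,e^{-\|Y-\sqrt tX\|^2}\,\nu(dX)}{\int e^{-\|Y-\sqrt tX\|^2}\,\nu(dX)},\qquad \hat\sigma^{(t)}=\frac{\hat X\hat X^\dagger}{\|\hat X\|^2}.\tag{3}$$

Given $n$ copies, take $t=n-n^{2/3}$ and call the result $\hat\sigma_n$. If $N>n$ or $\hat X=0$, output a fixed pure state. The generalization errors are

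$$G(t)=\mathbb E[1-F(\rho,\hat\sigma^{(t)})],\qquad G_n=\mathbb E[1-F(\rho,\hat\sigma_n)].$$

### B. Asymptotic behaviors of $G_n$ and $\mathcal F_n$

In this subsection we assume Fundamental conditions I and II of Appendix A: the model and prior are subanalytic, and $\rho$ lies in the support of the prior.

**Theorem III.1 (Learning curve).** *For a true state of any rank,*

$$G_n=\frac\lambda n+o\Big(\frac1n\Big).$$

*Proof sketch.* Magnify $\nu$ around $A$ by the factor $\sqrt t$. The limit is Lebesgue measure along the orbit of purifications, times a homogeneous measure of degree $2\lambda$ in the normal directions. The rescaled infidelity converges to the squared normal component of the posterior mean. Homogeneity and Gaussian integration by parts show that its expectation is $\lambda$. The full proof is in Appendix C.1. ∎

**Theorem III.2 (Quantum free energy).** *For a true state of any rank, there is a finite constant $C_*$ such that*

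$$\mathcal F_n=\lambda\log n-(m-1)\log\log n+C_*+o(1).$$

*The constant is given by (C.7).*

*Proof sketch.* Random purification preserves $\mathcal F_n$, and Poisson sampling turns both arguments into mixtures of coherent states. By symmetry, their relative entropy can be evaluated in a single coherent vector, which we displace to the vacuum. It remains to prove convergence of the vacuum resolvents of the rescaled mixtures. See Appendix C.2. ∎

In particular, $\mathcal F_{2n}-\mathcal F_n$ and $\sum_{j=n}^{2n-1}G_j$ both tend to $\lambda\log2$. The classical identity between generalization error and free energy increments thus persists asymptotically, with fidelity on one side and relative entropy on the other.

The same invariant controls the loss used in [4]. Put $\hat\sigma_n'=(1-1/n)\hat\sigma_n+I/(nD)$.

**Corollary III.3 (Relative entropy loss).**

1. *If $\rho$ has full rank, with extreme eigenvalues $p_{\max}$ and $p_{\min}$, then $n\,\mathbb E D(\rho\|\hat\sigma_n')$ converges. The limit lies between $2\lambda$ and $(2+\log(p_{\max}/p_{\min}))\lambda$.*
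2. *If the model consists of pure states and $R=1$, then $\mathbb E D(\rho\|\hat\sigma_n')=(\lambda+o(1))\log n/n$.*

### C. Optimality and finite samples

Write $\lambda(\theta)$ for the RLCT at $\rho=\sigma(\theta)$. Call a model *holomorphic* if $\Theta\subset\mathbb C^{d/2}$ and $\sigma(\theta)$ projects onto a nowhere vanishing holomorphic vector $\psi(\theta)$. Complex restricted Boltzmann machines and tensor network states have this form wherever their vectors are nonzero.

**Theorem III.4 (Optimality).** *Assume Fundamental condition I. Let $\tilde\sigma_n$ be the output of any procedure on $n$ copies, possibly designed for the model. For $\pi$-almost every $\theta$,*

$$\limsup_{n\to\infty}\,n\,\mathbb E_\theta[1-F(\sigma(\theta),\tilde\sigma_n)]\ge\frac{\lambda(\theta)}2 .$$

*For a holomorphic model, the right side can be replaced by $\lambda(\theta)$.*

The proof in Appendix C.3 adapts the van Trees method of Gill and Massar [14]. An exceptional set is unavoidable, as in classical statistics, because a procedure can favor a prescribed state.

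The last result needs neither analyticity nor realizability. It is an analog of the classical cumulative risk bound for Bayes predictors [15].

**Theorem III.5 (Finite-sample bound).** *There is an absolute constant $C_0$ such that, for every prior on states of rank at most $R$, every $\rho$ of rank $r\le R$ and every $T>0$,*

$$\Big(\int_0^TG(t)\,dt\Big)^{1/2}\le\Big(-\log\int e^{-TK(\theta)}\pi(d\theta)\Big)^{1/2}+C_0\sqrt{rR}.$$

The dimension $D$ does not appear. For pure states, the last term is a constant regardless of the number of qubits. The proof is in Appendix C.4.

## IV. Concrete examples

**Example IV.1 (A neural network state).** Consider $L$ qubits and a restricted Boltzmann machine with one hidden unit,

$$\psi_w(s)\propto\cosh\Big(\sum_jw_js_j\Big),\qquad s\in\{\pm1\}^L.$$

Take the uniform prior on the complex polydisc $|w_j|\le1/2$, and let the true state be $\psi_0$. Expanding in the characters $\prod_{j\in S}s_j$ gives

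$$\frac1F=\sum_{|S|\ \mathrm{even}}\ \prod_{j\in S}|\tanh w_j|^2.$$

Hence $K$ is comparable to the product of the two largest of the independent uniform variables $x_j=4|w_j|^2$. This product is at most $\delta$ with probability $L\int_0^1\min(x,\delta/x)^{L-1}dx$. We obtain $(\lambda,m)=(1,2)$ for $L=2$, and $(\lambda,m)=(L/2,1)$ for $L\ge3$.

The infidelity is therefore asymptotic to $L/(2n)$, half the value suggested by counting parameters. For $L=2$, the free energy is $\log n-\log\log n+C_*+o(1)$.

**Example IV.2 (A change of rank).** Let $\sigma(\theta)=(1-\theta)|\psi\rangle\langle\psi|+\theta I/2$ on a qubit, with $\theta$ uniform on $[0,1]$ and $\rho=\sigma(0)$. Since $1-F=\theta/2$, we have $\lambda=m=1$ and $G_n\sim1/n$. Direct calculation gives $\mathcal F_n=-\log\int_0^1(1-\theta/2)^nd\theta=\log(n/2)+o(1)$, in agreement with Theorem III.2.

Both parts of the procedure matter here. Under random Pauli measurements and for generic $\psi$, all outcome probabilities are positive. The posterior mean of $\theta$, and with it the infidelity of the Bayesian mean, is then of order $n^{-1/2}$. Under our measurement, the normal tangent measure is Lebesgue measure on a complex line. Averaging density matrices instead of purifications adds the posterior variance and gives infidelity asymptotic to $2/n$.

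**Example IV.3 (A cusp).** Ref. [4] considers $\rho=I/2$ and

$$\sigma(\theta)=\sin^2\!f\,|\phi\rangle\langle\phi|+\cos^2\!f\;I/2,\qquad f=(\theta_1^2-\theta_2^3)^2.$$

Take a uniform prior on a small square around the origin. Then $K\asymp f^4$, and the resolution computed there gives $(\lambda,m)=(5/48,1)$. Our estimator has infidelity asymptotic to $5/(48n)$ and relative entropy loss asymptotic to $5/(24n)$.

## V. Conclusion and open questions

The RLCT of the squared Bures distance governs both the learning curve and the free energy of a quantum singular model, at every rank. This gives a zeta function characterization of the quantum learning coefficient, as sought in [4]. It required changing the measurement, the estimator and the loss. We do not claim such a formula for the fixed-measurement coefficient of [4], which involves a ratio of Fisher informations already in regular models.

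Several questions remain. Theorems III.1 and III.2 are pointwise and assume realizability, and outside the model we have only the bound of Theorem III.5. We do not know whether each increment $\mathcal F_{n+1}-\mathcal F_n$ equals $\lambda/n+o(1/n)$. It would also be useful to find the corresponding invariant for quantum channels under adaptive queries.

## Glossary

| Symbol | Meaning |
|---|---|
| $\mathcal O$, $k$ | The compact manifold $A\,\mathrm U(R)$ of purifications of $\rho$, and its real dimension |
| $\omega$ | The invariant probability measure on $\mathcal O$ |
| $\mathsf T$ | The tangent space $\{A\xi:\xi^\dagger=-\xi\}$ of $\mathcal O$ at $A$ |
| $P$ | The orthogonal projection onto $\mathsf T^\perp$ |
| $\alpha$ | $2\lambda+k$ |
| $B_s$ | The closed ball of radius $s$ about $0$ in $\mathbb M$ |
| $c,C$ | Positive constants independent of $t$ and $n$, which may change between lines |

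## Appendix A: Fundamental conditions

**Fundamental condition I.** The prior has a Lebesgue density. The graphs of this density and of $\sigma$ over $\Theta$ are bounded subanalytic sets.

**Fundamental condition II.** For every $\epsilon>0$, $\pi\{K\le\epsilon^2\}>0$.

Condition I holds when $\Theta$ is compact and semianalytic, and $\sigma$ and the density are analytic near $\Theta$. It also permits piecewise analytic parametrizations such as ReLU networks. Condition II holds when $\sigma$ is continuous and $\rho=\sigma(\theta_0)$ for some $\theta_0$ in the support of $\pi$.

## Appendix B: Mathematical tools

### 1. Subanalytic integrals

Bounded subanalytic sets and semialgebraic sets are *globally subanalytic*. Globally subanalytic maps are closed under composition, are analytic off a closed null set, and have convergent Puiseux expansions in one variable [16].

The theorem of Comte, Lion and Rolin [17] states that the volume of the fibers of a globally subanalytic family, where finite, is a polynomial in globally subanalytic functions and their logarithms. Applying it to a subgraph gives the following form.

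**Theorem B.1 ([17]).** *Let $g(\epsilon,y)\ge0$ be globally subanalytic on $(0,1]\times\mathbb R^q$, with $I(\epsilon)=\int g(\epsilon,y)\,dy<\infty$. Near $0$, $I$ is a polynomial in $\log\epsilon$ whose coefficients are convergent Puiseux series. In particular, either $I$ vanishes near $0$, or $I(\epsilon)\sim c\,\epsilon^a|\log\epsilon|^b$ with $c>0$, $a\in\mathbb Q$ and an integer $b\ge0$.*

Since fidelity is semialgebraic, this proves (1). Taking the Mellin transform of the expansion gives the stated description of the largest pole of $\zeta$.

### 2. Random purification

We use the following result of [8], in the form of [9, Theorem 1.1]. For every $N$ and $R\le D$ there is a channel $\Lambda_N$ such that, for all unit vectors $X\in\mathbb M$,

$$\Lambda_N\big((XX^\dagger)^{\otimes N}\big)=\int_{\mathrm U(R)}P_N(XU)\,dU.\tag{B.1}$$

**Lemma B.2.** *The measurement outcome has the law (2).*

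*Proof.* Put $M=DR$. For $Z=\sqrt s\,u$, the variable $s$ has law $\mathrm{Gamma}(M,1)$ and $u$ is independent and uniform. Given $N$ and a purification $X$, the density of $Y$ relative to the law of $Z$ is therefore

$$\binom{N+M-1}{N}|\operatorname{Tr}u^\dagger X|^{2N}\,\frac{s^N(M-1)!}{(N+M-1)!}=\frac{|\operatorname{Tr}Y^\dagger X|^{2N}}{N!}.$$

Its Poisson average is

$$e^{-t}\sum_N\frac{t^N|\operatorname{Tr}Y^\dagger X|^{2N}}{(N!)^2}=\frac1{2\pi}\int_0^{2\pi}e^{2\sqrt t\langle Y,e^{i\varphi}X\rangle-t}\,d\varphi.$$

The integrand is the relative density of $\sqrt t\,e^{i\varphi}X+Z$. By (B.1), $X=AU$ with $U$ Haar distributed, and $U$ absorbs the phase. ∎

We also need the distance to $\mathcal O$. For $X\in\mathbb M$, write $XX^\dagger=s^2\tau$ with $s=\|X\|$ and $\tau$ a state, and put $\phi=\sqrt{F(\rho,\tau)}$. Uhlmann's formula $\max_U\langle AU,X\rangle=s\phi$ gives

$$\operatorname{dist}(X,\mathcal O)^2=1+s^2-2s\phi=1-F(\rho,\tau)+(s-\phi)^2.\tag{B.2}$$

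In particular, $\operatorname{dist}(X(\theta)U,\mathcal O)^2=K(\theta)$.

### 3. The tangent measure of the prior

For $t\ge e$, define

$$a_t=t^{\alpha/2}(\log t)^{1-m},\qquad \mu_t(E)=a_t\,\nu(A+t^{-1/2}E).$$

The limit below is a tangent measure in the sense of Preiss [18].

**Lemma B.3.** *Assume Fundamental conditions I and II.*

1. *Uniformly in $t\ge e$, we have $\mu_t(B_s)\ge cs^\alpha$ for $s\le1$ and $\mu_t(B_s)\le Cs^\alpha$ for $s\ge1$.*
2. *There is a nonzero Radon measure $\mu$ such that $\int\varphi\,d\mu_t\to\int\varphi\,d\mu$ for every continuous $\varphi$ with Gaussian decay.*
3. *For $s>0$, $\int\varphi(sh)\,\mu(dh)=s^{-\alpha}\int\varphi\,d\mu$.*
4. *We have $\mu=\mathrm{Leb}_{\mathsf T}\otimes\mu_\perp$, where $\mu_\perp$ is a measure on $\mathsf T^\perp$ that satisfies part 3 with $2\lambda$ in place of $\alpha$.*

*Proof.* Put $v(\epsilon)=\nu(A+B_\epsilon)$ and $v_0(\epsilon)=\omega(A+B_\epsilon)\asymp\epsilon^k$. Unitary invariance and Fubini's theorem give $v(\epsilon)=\int\omega(X+B_\epsilon)\,\nu(dX)$. Comparing $X+B_\epsilon$ with balls about a nearest point of $\mathcal O$, we obtain

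$$v_0(\epsilon/2)V(\epsilon/2)\le v(\epsilon)\le v_0(2\epsilon)V(\epsilon).$$

Thus $v(\epsilon)\asymp\epsilon^\alpha\ell(\epsilon)$ on $(0,1]$, where $\ell(\epsilon)=(1+|\log\epsilon|)^{m-1}$. With $\epsilon=t^{-1/2}$, it follows that $\mu_t(B_s)\asymp v(s\epsilon)/v(\epsilon)$. If $s\epsilon\le1$, part 1 holds because $\ell$ is nonincreasing. Otherwise use $v(s\epsilon)\le1\le(s\epsilon)^\alpha$ and $\ell\ge1$.

The measure $\nu$ does not depend on the choice of $X(\theta)$. By semialgebraic choice, we may take $X(\theta)$ to be a semialgebraic function of $\sigma(\theta)$. Haar measure has a rational density in the Cayley chart of $\mathrm U(R)$, which omits only a null set. Hence Theorem B.1 applies to $\epsilon\mapsto\nu(A+\epsilon Q)$ for every bounded box $Q$.

This function is $O(\epsilon^\alpha\ell(\epsilon))$, so $\mu_t(Q)$ has a finite limit. Uniform approximation by step functions shows that $\int\varphi\,d\mu_t$ converges for every continuous, compactly supported $\varphi$. The limit defines $\mu$. By part 1, $\mu\ne0$ and the convergence extends to functions with Gaussian decay. This proves part 2.

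Part 3 follows by taking the limit in

$$\int\varphi(sh)\,\mu_t(dh)=\frac{a_t}{a_{s^2t}}\int\varphi\,d\mu_{s^2t}.$$

Finally, let $\xi^\dagger=-\xi$. Since $\nu$ is unitarily invariant, $\mu_t$ is invariant under the isometry

$$h\mapsto he^{\epsilon\xi}+A(e^{\epsilon\xi}-I)/\epsilon.$$

These maps converge locally uniformly to $h\mapsto h+A\xi$. Hence $\mu$ is invariant under translations by $\mathsf T$, and so has the stated product form. The degree of $\mu_\perp$ is $\alpha-k=2\lambda$. ∎

The lemma also applies to the constant model $\sigma\equiv\rho$, for which $\nu=\omega$ and $(\lambda,m)=(0,1)$. We denote its measures by $\mu_t^0$ and $\mu^0$.

## Appendix C: Proof of main results

### 1. Learning curve

*Proof of Theorem III.1.* For $t=n-n^{2/3}$ we have $\Pr(N>n)\le e^{-cn^{1/3}}$. It therefore suffices to prove $tG(t)\to\lambda$.

Invariance of $\nu$ gives $\hat X(YU)=\hat X(Y)U$, so $\hat\sigma^{(t)}$ is unchanged under $Y\mapsto YU$. We may thus take $Y=\sqrt tA+Z$.

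*Step 1: the posterior.* Let $\mathbb E_{t,z}$ denote expectation under the probability measure proportional to $e^{-\|z-h\|^2}\mu_t(dh)$. Then

$$\hat X=A+t^{-1/2}h_t(Z),\qquad h_t(z):=\mathbb E_{t,z}h.$$

Jensen's inequality and Lemma B.3(1) give

$$\exp\Big(\tfrac12\mathbb E_{t,z}\|z-h\|^2\Big)\le\frac{\int e^{-\|z-h\|^2/2}\,d\mu_t}{\int e^{-\|z-h\|^2}\,d\mu_t}\le C(1+\|z\|)^\alpha e^{(1+\|z\|)^2},$$

where the denominator was bounded below by restricting to $B_1$. Hence

$$\mathbb E_{t,z}\|h\|^2\le C(1+\|z\|^2).\tag{C.1}$$

For $y\in\mathsf T^\perp$, let $\mathbb E_y$ denote expectation under the probability measure proportional to $e^{2\langle y,h\rangle-\|h\|^2}\mu_\perp(dh)$. Put $\hat h(y)=\mathbb E_yh$. By parts 2 and 4 of Lemma B.3, $h_t(z)$ converges to a limit $h_\infty(z)$ with $Ph_\infty(z)=\hat h(Pz)$. Passing to the limit in (C.1) gives $\mathbb E_y\|h\|^2\le C(1+\|y\|^2)$.

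*Step 2: the loss.* Apply (B.2) to $\hat X$, with $s=\|\hat X\|$ and $\phi^2=F(\rho,\hat\sigma^{(t)})$. Then $1-\phi^2\le\|\hat X-A\|^2$. Since $\nu$ is supported on unit vectors, $1-s^2$ is the total posterior variance of $X$. Both quantities are at most $t^{-1}\mathbb E_{t,Z}\|h\|^2$, so

$$|s-\phi|\le\max(1-s^2,\,1-\phi^2)\le C(1+\|Z\|^2)/t.\tag{C.2}$$

Thus $t(s-\phi)^2\to0$ for fixed $Z$. Since $\mathcal O$ is a compact smooth submanifold with tangent space $\mathsf T$, we also have $\sqrt t\operatorname{dist}(\hat X,\mathcal O)\to\|Ph_\infty(Z)\|$. Therefore

$$t\,[1-F(\rho,\hat\sigma^{(t)})]\to\|\hat h(PZ)\|^2.$$

By (C.2) and dominated convergence, $tG(t)\to\mathbb E\|\hat h(PZ)\|^2$.

*Step 3: the scaling identity.* This step follows Watanabe's argument [2, 3]. Apply the homogeneity of $\mu_\perp$ to $\varphi(h)=e^{2\langle y,h\rangle-\|h\|^2}$ and differentiate at scale $1$. The result is

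$$\mathbb E_y\|h\|^2=\lambda+\langle y,\hat h(y)\rangle.\tag{C.3}$$

Differentiation in $y$ gives $\operatorname{div}\hat h(y)=2(\mathbb E_y\|h\|^2-\|\hat h(y)\|^2)$. Each real coordinate of $y=PZ$ has variance $1/2$, and $\hat h$ and its derivative grow at most polynomially. Gaussian integration by parts yields

$$\mathbb E\langle y,\hat h(y)\rangle=\mathbb E\big[\mathbb E_y\|h\|^2-\|\hat h(y)\|^2\big].$$

Combining this with the expectation of (C.3), we obtain $\mathbb E\|\hat h(PZ)\|^2=\lambda$. ∎

*Proof of Corollary III.3.* The loss is always at most $\log(nD)$, so events of probability $e^{-cn^{1/3}}$ are negligible.

(1) For fixed $Z$, Step 1 and (C.2) give

$$\sqrt n(\hat\sigma_n'-\rho)\to\Delta:=h_\infty(Z)A^\dagger+Ah_\infty(Z)^\dagger,$$

and the same holds for $\hat\sigma_n$. The inequality $\|\tau-\rho\|_1^2\le4(1-F(\rho,\tau))$ and (C.2) give $n\|\hat\sigma_n'-\rho\|_1^2\le C(1+\|Z\|^2)$. Near a full-rank $\rho$, the relative entropy is bounded by a multiple of the squared trace distance. Hence $nD(\rho\|\hat\sigma_n')\le C(1+\|Z\|^2)$ outside the negligible event $\|Z\|\ge c\sqrt n$.

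Expand the relative entropy and the fidelity [19] to second order in an eigenbasis of $\rho$. Dominated convergence and Theorem III.1 give

$$\lim_n n\,\mathbb ED(\rho\|\hat\sigma_n')=\frac12\,\mathbb E\sum_{i,j}|\Delta_{ij}|^2\frac{\log p_i-\log p_j}{p_i-p_j},\qquad \lambda=\frac12\,\mathbb E\sum_{i,j}\frac{|\Delta_{ij}|^2}{p_i+p_j}.$$

The first weight is read as $1/p_i$ when $p_i=p_j$. With $x=|\log(p_i/p_j)|$, the ratio of the two weights is $x\coth(x/2)\in[2,2+x]$.

(2) Here $\hat\sigma_n$ is pure. Diagonalizing $\hat\sigma_n'$ gives

$$D(\rho\|\hat\sigma_n')=(1-F(\rho,\hat\sigma_n))\log(nD)+O(1/n)$$

uniformly. Now apply Theorem III.1. ∎

### 2. Quantum free energy

Work in the symmetric Fock space over the complex space $\mathbb M$. Its coherent vectors are

$$|h\rangle=e^{-\|h\|^2/2}\bigoplus_Nh^{\otimes N}/\sqrt{N!}.$$

For a measure $\eta$ on $\mathbb M$, put $Q_\eta(f)=\int|\langle h|f\rangle|^2\eta(dh)\in[0,\infty]$. For $x>0$, define

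$$\Gamma_\eta(x)=\sup_f\big\{2\operatorname{Re}\langle0|f\rangle-x\|f\|^2-Q_\eta(f)\big\}=\sup_{f\ne0}\frac{|\langle0|f\rangle|^2}{x\|f\|^2+Q_\eta(f)},$$

$$\mathcal L(\eta)=\int_0^\infty\Big(\frac1{1+x}-\Gamma_\eta(x)\Big)dx.$$

If $\eta$ is finite, the Toeplitz operator $S_\eta=\int|h\rangle\langle h|\,\eta(dh)$ is bounded. Completing the square and applying the spectral theorem then give

$$\Gamma_\eta(x)=\langle0|(S_\eta+x)^{-1}|0\rangle,\qquad\mathcal L(\eta)=\langle0|\log S_\eta|0\rangle.$$

The limiting form $Q_\mu$ can be unbounded. We handle it by convergence of quadratic forms, in the manner of Mosco [20]. Homogeneity supplies the approximating vectors.

**Lemma C.1.** *The numbers $\mathcal L(\mu_t)$ and $\mathcal L(\mu)$ are finite, and $\mathcal L(\mu_t)\to\mathcal L(\mu)$.*

*Proof.* We first show that $\Gamma_{\mu_t}(x)\to\Gamma_\mu(x)$ for each $x>0$.

*Lower bound.* Suppose $Q_\mu(f)<\infty$ and $0<s<1$. Obtain $f_s$ by multiplying the $N$-particle component of $f$ by $s^N$. Then $\|f_s\|\le\|f\|$, $\langle0|f_s\rangle=\langle0|f\rangle$, and

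$$|\langle h|f_s\rangle|^2=e^{-(1-s^2)\|h\|^2}|\langle sh|f\rangle|^2.$$

This function is continuous with Gaussian decay. Parts 2 and 3 of Lemma B.3 imply

$$Q_{\mu_t}(f_s)\to Q_\mu(f_s)\le s^{-\alpha}Q_\mu(f).$$

Use $f_s$ as a trial vector, let $t\to\infty$, and then let $s\to1$. Taking the supremum over $f$ gives $\liminf\Gamma_{\mu_t}(x)\ge\Gamma_\mu(x)$.

*Upper bound.* The maximizers $g_t=(S_{\mu_t}+x)^{-1}|0\rangle$ have norm at most $1/x$. Choose a sequence realizing the upper limit along which $g_t$ converges weakly to some $g$. Since $h\mapsto|h\rangle$ is norm continuous, $\langle h|g_t\rangle\to\langle h|g\rangle$ locally uniformly. For any continuous, compactly supported $0\le\chi\le1$, it follows that

$$\liminf Q_{\mu_t}(g_t)\ge\int\chi(h)\,|\langle h|g\rangle|^2\,\mu(dh).$$

Hence $\liminf Q_{\mu_t}(g_t)\ge Q_\mu(g)$. Together with $\liminf\|g_t\|\ge\|g\|$, this gives $\limsup\Gamma_{\mu_t}(x)\le\Gamma_\mu(x)$.

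*Domination.* Lemma B.3(1) gives $Q_{\mu_t}(|0\rangle)=\int e^{-\|h\|^2}d\mu_t\le C$. Hence $(x+C)^{-1}\le\Gamma_{\mu_t}(x)\le x^{-1}$, and the integrand defining $\mathcal L(\mu_t)$ is uniformly $O(x^{-2})$ for $x\ge1$.

For $x\le1$, put $\delta=x^{1/(\alpha+2)}$. Since $\||h\rangle-|0\rangle\|\le\|h\|$, every $h\in B_\delta$ satisfies

$$|\langle0|f\rangle|^2\le2|\langle h|f\rangle|^2+2\delta^2\|f\|^2.$$

Average over $B_\delta$ with respect to $\mu_t$, and use $\mu_t(B_\delta)\ge c\delta^\alpha$. This gives

$$|\langle0|f\rangle|^2\le C\delta^{-\alpha}\big(Q_{\mu_t}(f)+x\|f\|^2\big).$$

Thus $\Gamma_{\mu_t}(x)\le Cx^{-\alpha/(\alpha+2)}$, which is integrable at $0$. Dominated convergence completes the proof. ∎

*Proof of Theorem III.2.* Put

$$\Omega_N=\int P_N(X)\,\omega(dX),\qquad\Sigma_N=\int P_N(X)\,\nu(dX).$$

The channel $\Lambda_N$ maps the two arguments of $\mathcal F_N$ to $\Omega_N$ and $\Sigma_N$, and the partial trace maps them back. Data processing in both directions gives $\mathcal F_N=D(\Omega_N\|\Sigma_N)$.

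Both operators are invariant under $\mathrm U(R)$, and $\Omega_N$ is the orbit average of $P_N(A)$. Therefore

$$\mathcal F_N=\operatorname{Tr}P_N(A)\log\Omega_N-\operatorname{Tr}P_N(A)\log\Sigma_N.\tag{C.4}$$

Both terms are finite. Indeed, $A$ lies in the supports of $\omega$ and $\nu$, so $A^{\otimes N}$ lies in the ranges of both operators.

Let $w_N=e^{-t}t^N/N!$. Since $\nu$ is invariant under phases,

$$\Sigma^{(t)}:=\int|\sqrt tX\rangle\langle\sqrt tX|\,\nu(dX)=\bigoplus_Nw_N\Sigma_N.$$

The unitary displacement by $-\sqrt tA$ maps $|\sqrt tX\rangle$ to $|\sqrt t(X-A)\rangle$ up to a phase. It therefore maps $\Sigma^{(t)}$ to $S_{\mu_t}/a_t$. Computing $\langle\sqrt tA|\log\Sigma^{(t)}|\sqrt tA\rangle$ in these two ways gives

$$\sum_Nw_N\big(\log w_N+\operatorname{Tr}P_N(A)\log\Sigma_N\big)=\mathcal L(\mu_t)-\log a_t.\tag{C.5}$$

All terms on the left are nonpositive, and the sum is finite by Lemma C.1. The same identity holds for $\Omega_N$, with $\mu_t^0$ and $t^{k/2}$ in place of $\mu_t$ and $a_t$. Subtracting, and using (C.4) and Lemma C.1, we obtain

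$$\widetilde{\mathcal F}(t):=\sum_Nw_N\mathcal F_N=\lambda\log t-(m-1)\log\log t+C_*+o(1),\tag{C.6}$$

where

$$C_*=\mathcal L(\mu^0)-\mathcal L(\mu).\tag{C.7}$$

It remains to remove the Poisson average. The sequence $\mathcal F_N$ is nonnegative, and it is nondecreasing by data processing. Put $t_\pm=n\pm n^{2/3}$. The Poisson tail bound gives

$$(1-e^{-cn^{1/3}})\,\mathcal F_n\le\widetilde{\mathcal F}(t_+).$$

By (C.6), this is the required upper bound. In particular, $\mathcal F_N\le C(1+N)$. For $N\sim\mathrm{Poisson}(t_-)$, it follows that

$$\widetilde{\mathcal F}(t_-)\le\mathcal F_n+\mathbb E[\mathcal F_N\mathbf 1_{N>n}]=\mathcal F_n+o(1).$$

By (C.6), this is the matching lower bound. ∎

### 3. Optimality

*Proof of Theorem III.4.* We use generic analyticity and the constant rank theorem. Up to a $\pi$-null set, $\Theta$ is covered by countably many coordinate boxes on which:

- the prior density is continuous and positive;
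- the rank of $\sigma$ is constant;
- $\sigma$ depends only on the first $p$ coordinates $\xi$, and is an immersion in them.

On such a box $\sqrt\sigma$ is smooth, and the Bures distance is at most $\|\sqrt{\sigma(\xi)}-\sqrt{\sigma(\xi')}\|$. Hence $V(\epsilon)\ge c\epsilon^p$ for small $\epsilon$ at each of its points, and $\lambda(\theta)\le p/2$. It suffices to prove the lower bound $p/4$, or $p/2$ in the holomorphic case, for almost every $\xi$. We may assume $p\ge1$.

Suppose this fails. Then there are a number $b$ below the claimed bound and a set $E$ of positive measure on which the risk is uniformly at most $b/n$ for all large $n$. Take a density point of $E$ as the origin, and put $\rho=\sigma(0)$.

Because the rank is constant, $\partial_j\sigma(0)=L_j\rho+\rho L_j$ for Hermitian matrices $L_j$. After a linear change of coordinates, $\operatorname{Re}\operatorname{Tr}\rho L_jL_l=\delta_{jl}$. The symmetric logarithmic derivative Fisher matrix $J(\xi)$ is continuous, with $J(0)=4I$.

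Define $\Phi_j(\tau)=\frac12\operatorname{Tr}L_j\tau$. The map $\Phi\circ\sigma$ fixes the origin and has derivative $I$ there. We use it as the coordinate, so that $\Phi(\sigma(\xi))=\xi$.

Let $X,X'$ be closest $D\times D$ purifications of states $\tau,\tau'$. For a real unit vector $a$ and $L=\sum_ja_jL_j$,

$$a\cdot(\Phi(\tau)-\Phi(\tau'))=\tfrac12\langle X-X',L(X+X')\rangle.$$

As $\tau,\tau'\to\rho$, both $\|LX\|$ and $\|LX'\|$ tend to $1$, uniformly in $a$. Since $\|X-X'\|^2=2-2\sqrt{F(\tau,\tau')}$, we get

$$|\Phi(\tau)-\Phi(\tau')|^2\le(1+o(1))(1-F(\tau,\tau')).\tag{C.8}$$

Fix $M>0$, and write $\xi=u/\sqrt n$ with $u\in[-M,M]^p$. Let $\hat u$ be the projection of $\sqrt n\,\Phi(\tilde\sigma_n)$ onto this cube. Then, uniformly,

$$|\hat u-u|^2\le(1+o(1))\,n\,[1-F(\sigma(\xi),\tilde\sigma_n)].$$

Indeed, this is trivial if $n(1-F)\ge4pM^2$, and otherwise both states tend to $\rho$ and (C.8) applies.

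Let $w$ be the product cosine-squared density on the cube. Its total Fisher information is $O(pM^{-2})$. The loss $|\hat u-u|^2$ is bounded, and the $w$-measure of $\{u:u/\sqrt n\notin E\}$ tends to zero. Hence

$$\limsup_n\int\mathbb E_u|\hat u-u|^2\,w(u)\,du\le b.$$

Let $I_n(u)$ be the classical Fisher matrix of the outcome. The van Trees inequality [21] states that

$$\int\mathbb E_u|\hat u-u|^2\,w(u)\,du\ge\frac{p^2}{\int\operatorname{Tr}I_n(u)\,w(u)\,du+O(pM^{-2})}.$$

The Braunstein–Caves inequality [22] gives $I_n(u)\le J(u/\sqrt n)$, so $\operatorname{Tr}I_n\le4p+o(1)$. Letting $n\to\infty$ and then $M\to\infty$ yields $b\ge p/4$, a contradiction.

For a holomorphic model, the horizontal tangent space is closed under multiplication by $i$. Choose a $J$-orthonormal basis consisting of pairs $(v,iv)$. For such a pair, the normalized $n$-copy vector $\Psi$ has horizontal derivatives $\Psi'$ and $i\Psi'$. For any positive POVM density $\Pi_y$, the squared derivatives of the outcome density along these two directions sum to

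$$4|\langle\Psi|\Pi_y|\Psi'\rangle|^2\le4\langle\Psi|\Pi_y|\Psi\rangle\langle\Psi'|\Pi_y|\Psi'\rangle.$$

The two classical Fisher informations therefore sum to at most $4\|\Psi'\|^2$, which is the quantum Fisher information of one direction. Thus $\operatorname{Tr}J^{-1}I_n\le p/2$, and $\operatorname{Tr}I_n\le2p+o(1)$. The same argument now gives $b\ge p/2$, again a contradiction. ∎

### 4. Finite-sample bound

*Proof of Theorem III.5.* In (2), put $X_*=\mathbb E[AU\mid Y]$, the conditional mean under the true law. By (B.2),

$$\sqrt{1-F(\rho,\hat\sigma^{(t)})}\le\|\hat X-X_*\|+\operatorname{dist}(X_*,\mathcal O).\tag{C.9}$$

We bound both terms in $L^2$, jointly over the outcome and $t\in[0,T]$.

*The first term.* We use Verdú's identity for mismatched estimation [23] and recall its derivation. Define

$$f_\nu(t)=-\mathbb E\log\int e^{2\sqrt t\langle Z,X-A\rangle-t\|X-A\|^2}\nu(dX).$$

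Differentiating and integrating by parts in $Z$ gives the posterior second moment of $X-A$ minus its total posterior variance. By equivariance, $f_\nu'(t)=\mathbb E\|\hat X-AU\|^2$. Likewise, $f_\omega'(t)=\mathbb E\|X_*-AU\|^2$. Their difference is $\mathbb E\|\hat X-X_*\|^2$, by orthogonality of conditional expectation.

Let $\mathsf P_\sigma$ be the law of $Y$ at time $T$ when the state is $\sigma$. Its density is unitarily invariant, so

$$\int_0^T\mathbb E\|\hat X-X_*\|^2dt=f_\nu(T)-f_\omega(T)=\mathrm{KL}\Big(\mathsf P_\rho\,\Big\|\int\mathsf P_{\sigma(\theta)}\,\pi(d\theta)\Big).$$

Gaussian shifts by $\sqrt TA$ and $\sqrt TX$ have KL divergence $T\|A-X\|^2$. Choosing closest purifications and applying data processing gives $\mathrm{KL}(\mathsf P_\rho\|\mathsf P_{\sigma(\theta)})\le TK(\theta)$.

By Jensen's inequality, the last display is at most $T\int K\,dw+\mathrm{KL}(w\|\pi)$ for any probability measure $w$. Taking $dw\propto e^{-TK}d\pi$, we obtain

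$$\int_0^T\mathbb E\|\hat X-X_*\|^2dt\le-\log\int e^{-TK}d\pi.\tag{C.10}$$

*The second term.* Let $p_1\ge\dots\ge p_r>0$ be the nonzero eigenvalues of $\rho$, and put $\mathsf D=\operatorname{diag}(\sqrt{p_1},\dots,\sqrt{p_r})$. In an eigenbasis, the nonzero rows of $AU$ form $\mathsf DW$, where $W$ is $r\times R$ and $WW^\dagger=I$.

Factor $\mathbb E[W\mid Y]=LQ$, where $QQ^\dagger=I$ and $L$ is lower triangular with nonnegative diagonal. After adding zero rows, $\mathsf DQ$ belongs to $\mathcal O$. If $l_i$ is row $i$ of $L$, then

$$\operatorname{dist}(X_*,\mathcal O)^2\le\sum_ip_i\|l_i-e_i\|^2.$$

A subscript $[i]$ will denote the leading $i\times i$ block of $L$ or $\mathsf D$, and the first $i$ rows of any other matrix. The matrix $I-L_{[i]}L_{[i]}^\dagger$ is the conditional covariance of $W_{[i]}$. Let $\delta_i\in[0,1]$ be its operator norm, which also equals $\|I-L_{[i]}^\dagger L_{[i]}\|_{\rm op}$.

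The last row of $L_{[i]}^\dagger L_{[i]}$ is $L_{ii}l_i$. Hence $\|L_{ii}l_i-e_i\|\le\delta_i$ and $0\le1-L_{ii}\le\delta_i$. Since $\|l_i\|\le1$, it follows that $\|l_i-e_i\|\le2\delta_i$.

The conditional covariance is at most the conditional second moment about any function of $Y$. Use $t^{-1/2}\mathsf D_{[i]}^{-1}Y_{[i]}$, which differs from $W_{[i]}$ by $t^{-1/2}\mathsf D_{[i]}^{-1}Z_{[i]}$. This gives

$$\delta_i\le\frac{\mathbb E[\|Z_{[r]}\|_{\rm op}^2\mid Y]}{tp_i}.$$

The standard Gaussian matrix bound [24, Theorem 4.4.5] implies that $\beta:=(\mathbb E\|Z_{[r]}\|_{\rm op}^4)^{1/2}\le C_1R$, with $C_1$ absolute. Therefore

$$\int_0^\infty\mathbb E\operatorname{dist}(X_*,\mathcal O)^2dt\le4\sum_{i=1}^r\int_0^\infty p_i\min\Big(1,\frac{\beta^2}{t^2p_i^2}\Big)dt=8r\beta\le8C_1rR.\tag{C.11}$$

Minkowski's inequality applied to (C.9), together with (C.10) and (C.11), proves the theorem with $C_0=\sqrt{8C_1}$. ∎
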